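# Efficient filtering in persistent Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a persistent Dynamic Bayesian Network, each hidden variable switches on at most once and then stays on. Šingliar and Dash exploited this structure for smoothing and left filtering open. We give a deterministic filter whose time and memory per slice are polynomial in the size of the network and in the *logarithm* of the horizon. With high probability it is accurate at all times simultaneously, with no assumption on mixing, firing rates or sensor strength. It covers all persistent polytrees of bounded in-degree. It also covers all persistent networks of bounded treewidth whose sensors cannot return to an earlier output distribution. For noisy finite-valued sensors this condition is the exact boundary: every sensor that violates it forces linear memory in some network of bounded treewidth. Finally, approximation is necessary. Even on a star, exact filtering needs linear memory and, under the Strong Exponential Time Hypothesis, essentially quadratic total time.

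## 1 Introduction

Many monitored systems change irreversibly. A part fails, a host is infected, a tumor acquires a mutation, and each event makes others more likely. The operator sees a stream of noisy readings and needs to know, after each one, what has happened so far. The events may be rare and the sensors weak, so the relevant evidence can be spread over a very long time.

Dynamic Bayesian Networks (DBNs) describe such systems compactly, but the belief state over $N$ binary variables has $2^N$ entries. Error bounds for the standard approximations [3, 9, 10] depend on how quickly the process forgets its past, and an irreversible process with rare events may forget almost nothing. Šingliar and Dash [11] avoided the belief state by replacing the history of each persistent variable with its changepoint. For $M$ slices this gives exact smoothing in time $O(NM)$ on trees, and in time growing as $M^U$ on polytrees of in-degree $U$. The computation must be repeated at every slice, however. They proposed a fixed window as a heuristic and asked for a filtering algorithm that exploits persistence.

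In this paper we give such an algorithm and determine its limits. The filter compresses the history of each sensor to polylogarithmically many checkpoints. It then sums over all changepoints without enumerating the time slices. For fixed treewidth, both steps are polynomial in $N$ and $\log M$. The filter also answers questions about the past, so it gives approximate smoothing in time linear in $M$, including on networks with loops. The obstacle to compression turns out to be a sensor that can show one distribution, then another, and then the first again.

The closest work on filtering is by Amini and Nguyen [1], who place sensors on the nodes and edges of a graph of independent changepoints. Their exact algorithm on trees costs time linear in $t$ at slice $t$. Their mean-field algorithm avoids this growth, but its guarantee is convergence after all changes have occurred, under conditions on the rates and sensors. Our result covers their model on every graph of bounded treewidth, at all times and without those conditions. Message passing for irreversible dynamics [8] is polynomial in $M$ rather than $\log M$. For a single series, changepoint hypotheses have been pruned [6], restricted to a grid [14] and merged [15]. We borrow the idea of a multi-resolution summary from exponential histograms [4], geometric rounding from approximate counting [12], and the square-root law from covert communication [2]. To our knowledge, no earlier filter for persistent trees had a guaranteed error at a cost polynomial in both $N$ and $\log M$.

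Section 2 fixes notation and states the results. Section 3 develops the filter, and Section 4 extends it to polytrees with arbitrary sensors. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Notation and changepoints

A *persistent network* has $N$ hidden binary variables $X_v$ and $S\ge1$ observed leaves, called *sensors*. Put $n=N+S$. Upper indices denote slices, $X_v^0=0$, and the horizon is $M\ge2$.

A variable that is on stays on. A variable that is off fires with a probability, its *hazard*, given by a table indexed by its hidden parents. The table is the same in every slice. Parents may lie in the same slice, provided these arcs are acyclic, or in the previous slice.

Each sensor has at most $d$ hidden parents, all in its own slice. When they are in configuration $x$, it emits an independent reading with density $\phi_x$. Densities may vanish, so noiseless observations are allowed. This is the model of [11] with hidden variables all persistent, and with arcs between slices added.

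Join two hidden variables if one is a parent of the other, or if they have a common child. We assume an elimination order of width $w$ for this graph. Thus $d\le w+1$, and a polytree of in-degree $U$ has $w\le U$.

The *changepoint* $\tau_v\in\{0,\dots,M\}$ is the number of slices in which $X_v$ is off. At time $t$ only the truncated vector $j=\tau\wedge t$ matters. Its prior is

$$P_t(j)=\prod_v f_v(j),\qquad f_v(j)=h_v(j_v)^{[j_v<t]}\prod_{s<j_v}\bigl(1-h_v(s)\bigr). \tag{1}$$

Here $h_v(s)$, for $s\ge 0$, is the hazard in slice $s+1$. It is the table entry in which a same-slice parent $u$ has value $[j_u\le s]$ and a previous-slice parent has value $[j_u<s]$. Let $\Lambda_a^t(j)$ be the likelihood of the first $t$ readings of sensor $a$. Put $\Lambda^t=\prod_a\Lambda^t_a$ and $Z_t=\sum_jP_t(j)\Lambda^t(j)$.

A *query* at time $t$ asks for the posterior probability of a conjunction of statements $X_v^s=0$ or $X_v^s=1$, with $s\le t$. An *$\varepsilon$-filter*, for $0<\varepsilon<1$, reads the slices once, in order. With probability at least $1-\varepsilon$ over readings drawn from the model, it answers every query at every time $t\le M$ to within $\varepsilon$. Its *memory* is what it carries from one slice to the next. Upper bounds count arithmetic operations and density evaluations.

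Order configurations coordinatewise, and let $D(x,y)=\|\sqrt{\phi_x}-\sqrt{\phi_y}\|_2$ be the Hellinger distance. We regard these distances as given with the model. For $\kappa\ge1$, a sensor is *$\kappa$-progressive* if

$$D(x,y)\le\kappa\,D(x',y')\quad\text{whenever }x'\le x\le y\le y'. \tag{2}$$

Every sensor with one parent is 1-progressive. So is every binary sensor with a monotone response, such as noisy-OR, and every Gaussian sensor with fixed variance and monotone mean.

A sensor is *returning* if $\phi_x=\phi_z\ne\phi_y$ for some $x<y<z$. A sensor that is not returning satisfies (2) for some finite $\kappa$, since $D(x',y')=0$ then implies $D(x,y)=0$.

**Theorem 1.** *Suppose each sensor is $\kappa$-progressive or has parents whose changepoints are pairwise independent. There is a deterministic $\varepsilon$-filter that*

- *stores $2^d\,\mathrm{poly}(n,\kappa,\log M,1/\varepsilon)$ numbers,*
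- *spends $O(2^d)$ amortized operations per reading, and*
- *answers a query in $(n\kappa\log M/\varepsilon)^{O(w+1)}$ operations.*

*Every persistent polytree satisfies the hypothesis with $\kappa=1$.*

**Theorem 2.** *Fix a finite set of sensor tables over finite alphabets, with all probabilities positive.*

*(a) If none is returning, every persistent network using these tables, whatever its graph, has an $\varepsilon$-filter with $\mathrm{poly}(n,\log M,1/\varepsilon)$ bits of memory.*

*(b) If one is returning, there is a constant $\varepsilon>0$ with the following property. For all large $M$, some network of constant width and $O(\log^2M)$ nodes, using only that table, forces every $\varepsilon$-filter to keep $\Omega(M)$ bits. This includes randomized filters.*

**Theorem 3.** *Consider persistent stars with one Gaussian sensor per variable.*

*(a) For $N=\log_2M+2$, a deterministic filter whose marginals are within $1/3$ on every evidence sequence needs at least $M-1$ bits.*

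*(b) Let readings be presented as rational likelihood ratios. Under the Strong Exponential Time Hypothesis (SETH), for no $c>0$ can all exact filtering marginals be computed in total time $M^{2-c}$ times a polynomial in $N$ and the bit length of a reading.*

## 3 Filtering with progressive sensors

We first assume that all sensors are $\kappa$-progressive. Set

$$\delta=\frac{\varepsilon^2}{48},\qquad m=\lceil\log_2M\rceil,\qquad \theta=2\ln\frac{2^{d+1}SM}{\delta},\qquad \eta=\frac{\delta}{2d\sqrt S},$$

$$B=\Bigl\lceil\frac{2\kappa^2(4d+2)^2\theta}{\eta^2}\Bigr\rceil,\qquad J=d+2+\Bigl\lceil\frac{4NSd^2(m+1)}{\delta}\Bigr\rceil .$$

A change of Hellinger size $D$ can be moved by about $\eta^2/D^2$ slices with little effect on the law of the data. It can be detected from about $\theta/D^2$ slices. The ratio of these lengths does not depend on $D$. Hence a small buffer at each scale can hold the necessary detail until the change has been detected.

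### 3.1 Checkpoints

Each sensor is processed separately. A *checkpoint* at time $c$ holds two numbers for each configuration $x$: the number of zero factors in $\prod_{s\le c}\phi_x(o^s)$, and the product of the nonzero factors. Two checkpoints determine the likelihood of the readings between them under any fixed configuration.

The filter maintains the current checkpoint and one list of checkpoints for each *level* $\ell=0,\dots,m$. The *grid* of level $\ell$ consists of the multiples of $2^\ell$. Put $L=B2^\ell$ and $r_\ell=\sqrt{\theta/L}$. *Block* $b\ge0$ consists of slices $bL+1,\dots,(b+1)L$. Level $\ell$ follows three rules.

1. When a block ends, compute its maximum-likelihood configuration. If this is at distance more than $2r_\ell$ from the estimate for the previous block, raise an *alarm*. Record the times of the first $2d$ alarms.
2. Add each grid point to the list when it is reached. It is *recent* while it is among the last $JB+1$ grid points.
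3. When a point ceases to be recent, delete it unless it lies within $JL$ of time $0$ or of a recorded alarm.

A list never has more than $(2d+2)(2JB+1)$ entries. Level $\ell$ performs $O(2^d)$ operations once every $2^\ell$ slices. This proves the first two bounds of Theorem 1.

For a finite alphabet, a checkpoint can instead hold the number of occurrences of each symbol. The memory then consists of $O(\log M)$-bit integers.

### 3.2 Rounding the changepoints

Fix $\tau$ and a sensor. Its *changes* are the distinct values $c_1<\dots<c_k$ below $M$ among the changepoints of its parents, so $k\le d$. It passes through configurations $0=x_0<x_1<\dots<x_k$, entering $x_i$ in slice $c_i+1$.

Put $D_i=D(x_{i-1},x_i)$. Let $\ell_i$ be the least level with

$$D_i>\kappa(4d+2)\,r_{\ell_i}, \tag{3}$$

or $m$ if there is none. Let $c_i^+$ be $c_i$ rounded up to the grid of level $\ell_i$. If $\ell_i=0$, then $c_i^+=c_i$. Otherwise (3) fails at level $\ell_i-1$. By the choice of $B$, in both cases

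$$D_i^2\,(c_i^+-c_i)\le\eta^2. \tag{4}$$

The *delayed path* uses, in slice $s$, the configuration $x_i$ for the largest $i$ with $c_i^+<s$, or $x_0$ if there is none. This path is monotone, and its first $t$ slices depend only on $\tau\wedge t$.

In slice $s$, the triangle inequality bounds the distance between the true and delayed configurations by $\sum_iD_i[c_i<s\le c_i^+]$. By (4), the Euclidean norm of these distances over all slices is at most $d\eta$.

Let $P_\tau$ and $P_\tau^+$ be the laws of all readings when every sensor follows its true or its delayed path, respectively. Squared Hellinger distance is subadditive over products, and $L^1$ distance is at most twice Hellinger distance. Therefore

$$\|P_\tau^+-P_\tau\|_1\le2d\eta\sqrt S=\delta. \tag{5}$$

Say that a sensor *covers* $\tau$ at time $t$ if every $c_i^+<t$ is in its list of level $\ell_i$. Define $\tilde\Lambda_a^t(\tau\wedge t)$ to be the likelihood of the delayed path if sensor $a$ covers $\tau$, and zero otherwise. This can be computed from the checkpoints. Put $\tilde\Lambda^t=\prod_a\tilde\Lambda_a^t$.

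### 3.3 Accuracy of the checkpoints

**Lemma 4.** *For every $\tau$, with $P_\tau$-probability at least $1-\delta$, all sensors cover $\tau$ at all times.*

*Proof.* Call a block *pure* if the true configuration is constant on it. Suppose that configuration is $x$, and let $D(x,y)>r_\ell$. Markov's inequality, applied to the square root of the likelihood ratio, shows that $y$ is at least as likely as $x$ with probability at most

$$\bigl(1-D(x,y)^2/2\bigr)^L\le e^{-\theta/2}.$$

Each sensor has at most $2M$ complete blocks over all levels. So, except with probability $\delta$, the estimate on every pure block is within $r_\ell$ of the truth. Assume this holds.

An alarm now requires a change strictly inside the union of two adjacent blocks. Each change is inside at most two such unions. Hence there are at most $2d$ alarms per level, and all are recorded.

Consider a change $c=c_i$ of level $\ell$, with $bL\le c<(b+1)L$. Then $c^+\in[bL,(b+1)L]$. There are three cases.

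If $b<J$, then $c^+\le JL$, so $c^+$ is never deleted. This case includes every change of level $m$.

If $(b+d+1)L>M$, then $M-c^+<JL$, so $c^+$ remains recent through time $M$.

Otherwise (3) holds, and blocks $b-d,\dots,b+d$ are all completed by time $M$. Each of the at most $d-1$ other changes makes at most one block impure. Thus some block among $b-d,\dots,b-1$ is pure, with configuration $x'\le x_{i-1}$. Likewise, some block among $b+1,\dots,b+d$ is pure, with configuration $y'\ge x_i$. By (2) and (3),

$$D(x',y')>(4d+2)\,r_\ell .$$

The estimates on these two blocks differ by more than $4dr_\ell$, and the blocks are at most $2d$ steps apart. One of those steps raises an alarm. Its time is within $(d+1)L\le JL$ of $c^+$, so it is recorded before $c^+$ can be deleted, and it protects $c^+$. ∎

**Proposition 5.** *With probability at least $1-\varepsilon/2$, for all $t\le M$,*

$$\sum_jP_t(j)\,\bigl|\tilde\Lambda^t(j)-\Lambda^t(j)\bigr|\le\frac{\varepsilon}{8}Z_t. \tag{6}$$

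*Proof.* We use only that coverage fails with probability at most $2\delta$, averaged over $\tau$. The spare $\delta$ is needed in Section 4.1.

Let $e_t$ be the left side of (6) divided by $Z_t$. Let $T$ be the first time that $e_t>\varepsilon/8$, or $M$ if there is none. The first $t$ slices of readings have density $Z_t$, so

$$\mathbb E\,e_T\le\sum_\tau P_M(\tau)\sum_t\int_{\{T=t\}}\bigl|\tilde\Lambda^t(\tau\wedge t)-\Lambda^t(\tau\wedge t)\bigr|,$$

where each integral is over the first $t$ slices.

Let $\Lambda^{+,t}$ be the likelihood of the delayed paths. The integrand is at most

$$|\Lambda^{+,t}-\Lambda^t|+\Lambda^t\cdot[\text{some sensor does not cover }\tau\text{ at time }t].$$

The events $\{T=t\}$ are disjoint, and integrating out later slices cannot increase an $L^1$ distance. So the first term contributes at most $\|P_\tau^+-P_\tau\|_1\le\delta$. The second contributes the probability that coverage fails at time $T$.

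Hence $\mathbb E\,e_T\le3\delta$. Markov's inequality gives $P(e_T>\varepsilon/8)\le24\delta/\varepsilon=\varepsilon/2$. ∎

Thus the checkpoints determine the posterior of the entire hidden history to within $\varepsilon/8$ in total variation. Nothing so far depends on the graph, so Theorem 2(a) follows by storing symbol counts.

### 3.4 Summing over changepoints

The approximate posterior still has $(t+1)^N$ terms, and ordinary variable elimination would cost about $t^{w+1}$. We now reduce the dependence on $t$ to a power of its logarithm.

Fix a set $\mathcal A\subseteq\{0,\dots,t\}$ of *anchors*, containing $0$ and $t$. Given a tuple of times, call its entries and the anchors *marked*. The *pattern* of the tuple records all order relations among its entries and the anchors, including equalities. A *gap* is the possibly empty set of integers strictly between consecutive marked points. Write $g_I$ for the size of gap $I$.

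A function of the tuple is *geometric* if, on each pattern, it has the form

$$c\prod_I\rho_I^{\,g_I},\qquad c,\rho_I\in[0,1],$$

with constants depending only on the pattern and with $0^0=1$. Products of geometric functions are geometric. A geometric function of a subtuple is geometric as a function of the whole tuple, since each additional marked point inside $I$ contributes one factor $\rho_I$ to $c$.

**Lemma 6.** *Let $F_1,\dots,F_n$ be geometric functions of subtuples of $j\in\{0,\dots,t\}^N$, with an elimination order of width $w$. Put $\Sigma=\sum_j\prod_iF_i(j)$. Given $\xi,z\in(0,1)$, one can compute $\hat\Sigma$ satisfying*

$$e^{-\xi}(\Sigma-\xi z)\le\hat\Sigma\le e^{\xi}(\Sigma+\xi z)$$

*with $\bigl(n|\mathcal A|\log(M/z)/\xi\bigr)^{O(w+1)}$ operations and evaluations of the $F_i$.*

*Proof.* Put

$$\beta=\frac{\xi z}{n(M+1)^N},\qquad \zeta=\frac{\xi}{2N},\qquad \gamma=\frac{\zeta}{N+n\ln(1/\beta)}.$$

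Replace each $F_i$ by $(1-\beta)F_i+\beta$. This changes $\Sigma$ by at most $\xi z$. Any product of distinct modified factors is at least $\beta^n$ and is a convex combination of geometric functions.

Divide gap sizes into classes. Each size $g\le N$ is its own class, and larger sizes are grouped by $\lfloor\log_{1+\gamma}(g-N)\rfloor$. There are $\Gamma=O(N+\gamma^{-1}\log M)$ classes. The *profile* of a tuple consists of its pattern and the classes of its gaps.

*Claim.* Let $G$ be a product of distinct modified factors, averaged uniformly over some of its variables. If $j$ and $j'$ have the same profile, then $|\ln G(j)-\ln G(j')|\le\zeta$.

To prove this, split the average according to the component of the convex combination and the pattern of the full tuple. Index the pieces by $\sigma$. In a given piece, the averaged variables place some number $k_I$ of new marked points in each gap $I$ of $j$. The sum over their positions factors over the gaps.

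For a gap of size $g$ receiving $k$ points, we have

$$\sum_{g_0+\dots+g_k=g-k}\ \prod_{i=0}^k\rho_i^{g_i}=\binom gk\,\mathbb E\,V^{g-k},\qquad V=\sum_{i=0}^kU_i\rho_i\in[0,1], \tag{7}$$

where $U$ is uniform on the simplex. This follows from the multinomial theorem and the moment formula $\mathbb E\prod_iU_i^{g_i}=k!\prod_ig_i!/g!$. Taking independent copies for different gaps gives

$$G(j)=\sum_\sigma p_\sigma(j)\,\mathbb E\Bigl[c_\sigma\prod_IV_{\sigma,I}^{\,g_I-k_I}\Bigr],\qquad\sum_\sigma p_\sigma(j)=1.$$

Here $p_\sigma(j)$ equals $\prod_I\binom{g_I}{k_I}$ times a constant depending only on $\sigma$.

Corresponding gap sizes $g,g'$ of $j,j'$ are either equal or both larger than $N$. So the same pieces occur for both tuples. When the sizes are unequal, $(g'-i)/(g-i)$ lies between $(1+\gamma)^{-1}$ and $1+\gamma$ for every $0\le i\le N$.

Since $\sum_Ik_I\le N$, it follows that $p_\sigma(j')\ge e^{-\gamma N}p_\sigma(j)$. Also, the expression inside the expectation for $j'$ is at least the $(1+\gamma)$-th power of the one for $j$. Jensen's inequality yields

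$$G(j')\ge e^{-\gamma N}G(j)^{1+\gamma}\ge e^{-\gamma N}\beta^{n\gamma}G(j)=e^{-\zeta}G(j).$$

Exchanging $j$ and $j'$ proves the claim.

Now perform bucket elimination [5], using averages in place of sums. The bucket of $v$ has a product $\psi_v(j_v,j_W)$, with $|W|\le w$. It sends the message $\mu_v(j_W)$, the average of $\psi_v$ over $j_v$. The claim applies to both $\psi_v$ and $\mu_v$.

Evaluate messages recursively, storing one value per profile. When $\mu_v(j_W)$ is requested, return the stored value if that profile has been seen. Otherwise, split the range of $j_v$ into $O((|\mathcal A|+w)\Gamma)$ intervals on which the profile of $(j_v,j_W)$ is constant. Evaluate $\psi_v$ at one point of each interval, and average with weights proportional to the lengths.

Using one point per interval adds at most $\zeta$ to the logarithmic error. Reusing a stored value adds at most another $\zeta$. Errors of incoming messages add, so the total is at most $2N\zeta=\xi$. Multiply the final average by $(t+1)^N$.

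A tuple with at most $w$ entries has at most $(2(|\mathcal A|+w))^w$ patterns. At most $2w$ of its gaps have sizes not fixed by the pattern. Each message therefore has at most $(2(|\mathcal A|+w)\Gamma^2)^w$ profiles, which gives the running time. ∎

### 3.5 Answering a query

A query $\mathcal Q$ restricts each $j_v$ to an interval. Take as anchors $0$, $t$, the endpoints of these intervals, and the points $c$ and $\max(0,c-2^\ell)$ for every checkpoint $c$ of every level $\ell$. The number of anchors is polynomial in $n,\kappa,\log M,1/\varepsilon$.

Each prior factor (1) is geometric. Indeed, the pattern determines $h_v(s)$ at each marked $s$, and $h_v(s)$ is constant within a gap. The factor remains geometric after multiplication by the query's indicator for $j_v$.

Each $\tilde\Lambda_a^t$ is constant on patterns. The pattern determines the configurations $x_i$, and hence the levels of the changes. For a change $c_i<t$ of level $\ell$, it also determines which of the following holds:

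- $c_i\in(c-2^\ell,c]$ for a stored point $c$ of that level, so $c_i^+=c$;
- $c_i$ exceeds the latest grid point, so $c_i^+>t$;
- neither holds, so $\tilde\Lambda^t_a=0$.

Let $\Lambda_a^*=\max_j\tilde\Lambda_a^t(j)$. Every pattern of $d$ times occurs with all entries within $d$ of an anchor, so this maximum can be found among $O(d|\mathcal A|)^d$ tuples. The function $\tilde\Lambda_a^t/\Lambda_a^*$ is geometric.

To apply Lemma 6 we need a lower bound on $Z'=Z_t/\prod_a\Lambda_a^*$. Except with probability $\varepsilon/4$, the true changepoints satisfy

$$P_M(\tau)\ge(\varepsilon/4)(M+1)^{-N}.$$

A sensor has at most $(M+1)^d$ monotone paths. Under $P_\tau$, the likelihood ratio of any one of them to the true path is a nonnegative supermartingale starting at $1$. Put $y=4S(M+1)^d/\varepsilon$. By the maximal inequality and a union bound, none of these ratios ever exceeds $y$, except with probability $\varepsilon/4$.

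Delayed paths are monotone. So on these events $\Lambda_a^*\le y\,\Lambda_a^t(\tau\wedge t)$, and for all $t$,

$$Z'\ge z:=(\varepsilon/4)(M+1)^{-N}y^{-S}. \tag{8}$$

Note that $\log(1/z)$ is polynomial in $n$ and $\log(M/\varepsilon)$. With probability at least $1-\varepsilon$, both (6) and (8) hold at all times.

Apply Lemma 6, with $\xi=\varepsilon/32$, to

$$\Sigma(\mathcal Q)=\sum_{j\in\mathcal Q}P_t(j)\prod_a\frac{\tilde\Lambda_a^t(j)}{\Lambda_a^*}.$$

Let $\pi(\mathcal Q)$ be the exact posterior probability. By (6), $\Sigma(\mathcal Q)$ is within $\varepsilon Z'/8$ of $\pi(\mathcal Q)Z'$. Since $z\le Z'$ and $\Sigma(\mathcal Q)\le9Z'/8$, the summation adds at most another $\varepsilon Z'/8$.

Repeat this for the empty conjunction and return the ratio. Its error is at most $(\varepsilon/2)/(1-\varepsilon/4)<\varepsilon$. This proves Theorem 1 for progressive sensors.

## 4 Further generalizations

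### 4.1 Polytrees

In a polytree, distinct parents of a sensor have disjoint sets of ancestors, so their changepoints are independent. We show that independence can replace (2). The reason is that a persistent network cannot keep precise time.

**Lemma 7.** *In any persistent network, $P(\tau_v=s)\le N/(s+1)$ for all $s<M$.*

*Proof.* Run the hidden process indefinitely. It is a homogeneous Markov chain that moves at most $N$ times. Conditional on the sequence of distinct states visited, its holding times $G_1,G_2,\dots$ are independent geometric variables on $\{1,2,\dots\}$.

Suppose $X_v$ fires on move $k\le N$, and put $H=G_1+\dots+G_k$. For $s<M$, the event $\tau_v=s$ is the event $H=s+1$. A nonincreasing mass function satisfies $gP(G_i=g)\le1$. Conditioning on the other holding times therefore gives

$$(s+1)P(H=s+1)=\sum_{i=1}^k\mathbb E\bigl[G_i\,;\,H=s+1\bigr]\le k.\qquad∎$$

Let $u,v$ be independent parents of a sensor, and let $L$ be the block length at some level. Lemma 7 gives

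$$P\bigl(\tau_u\ge JL,\ \tau_v<M,\ |\tau_u-\tau_v|<2L\bigr)\le4L\cdot\frac{N}{(J-2)L}.$$

There are at most $Sd^2(m+1)$ choices of sensor, pair and level. By the choice of $J$, none of these events occurs, except with probability $\delta$.

Condition (2) was used only in the third case of Lemma 4. There $c\ge JL$, so no other change lies at distance less than $2L$ from $c$. Blocks $b-1$ and $b+1$ are then pure, with configurations exactly $x_{i-1}$ and $x_i$. By (3), their distance exceeds $(4d+2)r_\ell$, and the argument continues as before.

Coverage thus fails with total probability at most $2\delta$, as Proposition 5 allows. This completes the proof of Theorem 1. ∎

### 4.2 Other priors

For progressive sensors, Sections 3.1–3.3 hold for *every* joint distribution of the changepoints, and the checkpoints are chosen without knowing it. The memory bound therefore also applies to non-stationary hazards, non-Markov dynamics and unknown hazards with a prior. If the hazard tables change at $K$ known times, add these times to the anchors. The query bound then holds with $n+K$ in place of $n$.

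A variable with several irreversible stages can be represented by one persistent variable per transition. In a susceptible–infected–recovered model, a test for ever having been infected is progressive. A test for current infection is returning.

## 5 Lower bounds

### 5.1 Returning sensors

We prove Theorem 2(b). The idea is to hide a message in a flash that lasts one slice. The flash cannot be reliably located when it occurs, but it is easy to find once a key is revealed.

Let $\phi_x=\phi_z=Q$ and $\phi_y=R\ne Q$, with $x<y<z$. Choose a set $E$ of symbols with $\alpha=R(E)-Q(E)>0$. Let $\chi=\sum_oR(o)^2/Q(o)-1$, which is finite by positivity.

Given persistent variables $V\le U$, wire a sensor as follows. Inputs that are on in $x$ are always on. Inputs in $y\setminus x$ copy $U$, inputs in $z\setminus y$ copy $V$, and the rest are always off. This sensor emits $R$ while $U$ is on and $V$ is off, and emits $Q$ otherwise.

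**The network.** Put $q=\lceil(8\alpha^{-2}\ln M)^2\rceil$. The network has the following parts.

- Independent bits $Y_0,\dots,Y_q$ are set in slice 1. The *message* $Y_0$ is fair. Each *key* bit $Y_i$, $i\ge1$, is on with probability $q^{-1/2}$. To set a bit once, give it a private parent of hazard one, and let it fire only if that parent was off in the previous slice.
- A root $G$ has hazard $1/M$. A variable $C$ has hazard $1/M$ when $G$ is off in the same slice, and hazard zero otherwise.
- For each $i\ge0$, a *flash sensor* uses $U=C\wedge Y_i$, with $V$ a copy of $U$ delayed by one slice.
- For each $i\ge1$, a *key sensor* uses $U=G\wedge Y_i$, with $V$ always off.

Deleting $C$ and $G$ leaves components of size $O(d)$, so the width is constant. There are $O(\log^2M)$ nodes.

**The readings carry information about the message.** Consider the event that $C$ fires in the first quarter of the horizon and $G$ in the second. Its probability tends to $e^{-1/4}(1-e^{-1/4})^2>1/30$.

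On this event, the last $M/2$ readings of the key sensors identify the key with probability $1-o(1)$. Also with probability $1-o(1)$, at least $\sqrt q/2$ key bits are on. Select the slice in which the corresponding flash sensors have the most readings in $E$. By Hoeffding's inequality, each slice falls on the wrong side of the frequency threshold $Q(E)+\alpha/2$ with probability at most $M^{-2}$. So the selected slice is the firing slice of $C$ with probability $1-o(1)$.

Guess $Y_0=1$ if flash sensor 0 reads in $E$ in the selected slice. The selection does not use this sensor. The guess succeeds with probability $1/2+\alpha/2$ when the slice is correct, and $1/2$ otherwise. For large $M$, the Bayes guess therefore succeeds with probability at least $1/2+\alpha/60$.

Thresholding an $\varepsilon$-filter's final marginal at $1/2$ loses at most $3\varepsilon$ relative to the Bayes guess. With $\varepsilon=\alpha/360$, it succeeds with probability at least $1/2+\alpha/120$.

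**A small memory loses this information.** Let the filter keep $K$ bits, and fix its random choices. Condition on $b=\tau_G$, and let $\sigma$ be the memory after slice $b$. Later readings depend only on the key and fresh noise. Thus the final guess is a randomized function of $\sigma$ and the key. If $\sigma$ is independent of $Y=(Y_0,\dots,Y_q)$, it succeeds with probability $1/2$. This is the case when $C$ never fires.

Let $P_0$ be the law under which all readings in the first $b$ slices are independent with law $Q$. Let $o^s$ denote all readings in slice $s$, and let $I_s$ be the mutual information between $\sigma$ and $o^s$ under $P_0$, in nats. Independence of the slices gives $\sum_sI_s\le K$.

Now condition also on $C$ firing in slice $s\le b$, an event of probability at most $1/M$. The other slices up to $b$ have their $P_0$ law and are independent of $(Y,o^s)$. The density $f$ of $o^s$ relative to $P_0$ satisfies

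$$\mathbb E_0f^2=(1+\chi/4)(1+\chi/q)^q\le e^{2\chi}.$$

Let $\Delta_s(o)$ be the total variation distance between $P_0(\sigma\in\cdot\mid o^s=o)$ and $P_0(\sigma\in\cdot)$. Replacing $\sigma$ by an independent draw from the latter changes the law of $(\sigma,Y)$ by at most

$$\mathbb E_0[f\Delta_s]\le e^\chi\sqrt{\mathbb E_0\Delta_s^2}\le e^\chi\sqrt{I_s/2},$$

by the Cauchy–Schwarz and Pinsker inequalities. The success probability is consequently at most

$$\frac12+\frac{e^\chi}{M}\sum_{s\le b}\sqrt{I_s/2}\le\frac12+e^\chi\sqrt{\frac K{2M}}.$$

This holds for every $b$ and every choice of the filter's randomness. Comparing the two bounds gives $K\ge2e^{-2\chi}(\alpha/120)^2M$. ∎

### 5.2 Exact filtering

We prove Theorem 3. Let the root $X_0$ have hazard $1/2$. Each of its $k$ children has hazard $1/2$ when the root is on in the same slice, and zero otherwise. Each variable has a unit-variance Gaussian sensor whose mean is its state.

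Write $\lambda_i^s=\phi_0(o_i^s)/\phi_1(o_i^s)$, which can be any positive number. Define

$$u_0(j)=2^{(k-1)j}\prod_{s\le j}\lambda_0^s,\qquad u_i(j)=2^{-j}\prod_{s\le j}\lambda_i^s\quad(1\le i\le k).$$

Summing out the children, the unnormalized posterior weight of root changepoint $j<t$ is

$$\frac12\,u_0(j)\prod_{i=1}^k\Bigl[u_i(t)+\frac12\sum_{s=j}^{t-1}u_i(s)\Bigr]. \tag{9}$$

Within each bracket, the first term corresponds to the child being off. The weight of the root being off is $\prod_{i=0}^ku_i(t)$.

Rescaling a sequence $u_i$ does not change the posterior. We may therefore prescribe arbitrary positive sequences. Slice $s$ encodes only the ratios $u_i(s)/u_i(s-1)$.

**Memory.** Let $M=2^{k-1}$, let $H$ be large, and take bits $b_0,\dots,b_{M-1}$ with $b_{M-1}=0$. For $0\le j<M$ and $1\le i<k$, set

$$u_0(j)=H^{-2(M-1-j)^2},\qquad u_i(j)=H^{-2^{i+1}j},\qquad u_k(j)=H^{-j-b_j/2}.$$

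The last slice can retrieve any chosen bit $b_p$. Write $M-1-p=\sum_{i\in I}2^{i-1}$, with $I\subseteq\{1,\dots,k-1\}$. Make $u_0(M)$ and the $u_i(M)$ with $i\in I$ negligibly small. Make $u_i(M)$ dominate its bracket in (9) for the other $1\le i<k$. Finally, set $u_k(M)=H^{-p-1/4}$. These last readings depend on $p$ but not on the bits.

The root is now on with probability tending to one as $H\to\infty$. Up to a common factor and factors bounded independently of $H$, the weight (9) is $H$ raised to the power

$$-2(j-p)^2+\max\{p-j-b_j/2,\ -1/4\}.$$

This exponent is at least $-1/4$ for $j=p$ and at most $-1$ otherwise. So the posterior concentrates on $j=p$. There, the odds that child $k$ is on have order $H^{1/4-b_p/2}$.

For large $H$, a marginal accurate to $1/3$ reveals $b_p$. The memory after slice $M-1$ therefore determines all $M-1$ free bits.

**Time.** Under SETH, no algorithm decides in time $p^{2-c}\mathrm{poly}(k)$ whether two lists of $p$ vectors in $\{0,1\}^k$ contain an orthogonal pair [13]. Let the lists be $a_0,\dots,a_{p-1}$ and $b_0,\dots,b_{p-1}$. Put $M=3p$ and $t_l=p+2l$ for $0\le l<p$.

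For each coordinate $i$, define

$$E_i(j)=-2(1-a_{ji})\quad(0\le j<p),\qquad E_i(t_l+1)=1-b_{li},$$

and let $E_i$ vanish elsewhere. For rational $0<x\le1/4$, set $u_i(s)=1+x(E_i(s+1)-E_i(s))$, which is at least $1/2$. At time $t=t_l$ and for $j<p$, the bracket in (9) telescopes to

$$1+\frac{t_l-j}{2}+x\,(2-a_{ji}-b_{li}).$$

Run the exact filter twice. In the first run let $u_0\equiv1$. In the second let $u_0(j)=2$ for $j<p$ and $u_0(j)=1$ afterwards. The weight of the root being off is known, so the difference between the two posterior odds at time $t_l$ gives

$$\sum_{j<p}\ \prod_{i=1}^k\Bigl[1+\frac{t_l-j}{2}+x\,(2-a_{ji}-b_{li})\Bigr].$$

This is a polynomial in $x$ of degree at most $k$. Its coefficient of $x^k$ is $\sum_{j<p}\prod_i(2-a_{ji}-b_{li})$, which is positive exactly when some $a_j$ is orthogonal to $b_l$.

Interpolation from $k+1$ values of $x$ recovers this coefficient for every $l$. Thus $2(k+1)$ runs decide the instance. All inputs and outputs are rationals with $\mathrm{poly}(k,\log p)$ bits, so the claimed running time would contradict SETH. ∎

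Rerunning the tree smoother of [11] at every slice takes $O(NM^2)$ arithmetic operations in total. Under SETH, its exponent in $M$ is therefore optimal among exact filters that are polynomial in $N$.

## 6 Conclusions and future work

Persistence can take the place of mixing as a basis for provably accurate filtering. On polytrees of bounded in-degree, and on bounded-treewidth networks with progressive sensors, the cost per slice is polynomial in the size of the network and polylogarithmic in the horizon. The lower bounds show why the result has this form. The filter must be approximate, its guarantee must concern evidence drawn from the model, and returning sensors cannot be admitted on all graphs.

The polynomials in our bounds are large, and we have not evaluated the method experimentally. A practical version would need much smaller buffers and coarser profiles. We also do not know whether the query time can be improved to a function of $w$ times a fixed polynomial.

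Our analysis does not cover non-persistent hidden variables with dynamics of their own, which the smoother of [11] permits when they are isolated. Extending the filter to such variables would allow fast reversible processes to be monitored together with slow irreversible ones. Repairs raise a related question for continuous-time models such as mutual hazard networks [7], if their events are allowed to reverse. Theorem 2 suggests that the difficulty will lie in episodes too short to be detected when they occur.

## References

[1] A. A. Amini and X. Nguyen. Bayesian inference as iterated random functions with applications to sequential inference in graphical models. *NIPS*, 2013. arXiv:1311.0072.

[2] B. A. Bash, D. Goeckel and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications*, 2013.

[3] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

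[4] M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.

[5] R. Dechter. Bucket elimination: a unifying framework for reasoning. *Artificial Intelligence*, 1999.

[6] P. Fearnhead and Z. Liu. On-line inference for multiple changepoint problems. *Journal of the Royal Statistical Society B*, 2007.

[7] R. Schill, S. Solbrig, T. Wettig and R. Spang. Modelling cancer progression using Mutual Hazard Networks. *Bioinformatics*, 2020.

[8] A. Y. Lokhov, M. Mézard and L. Zdeborová. Dynamic message-passing equations for models with unidirectional dynamics. *Physical Review E*, 2015. arXiv:1407.1255.

[9] B. Marthi, H. Pasula, S. Russell and Y. Peres. Decayed MCMC filtering. *UAI*, 2002.

[10] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 2015.

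[11] T. Šingliar and D. H. Dash. Efficient inference in persistent Dynamic Bayesian Networks. *UAI*, 2008. arXiv:1206.3289.

[12] D. Štefankovič, S. Vempala and E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM Journal on Computing*, 2012.

[13] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

[14] J. Wyse, N. Friel and H. Rue. Approximate simulation-free Bayesian inference for multiple changepoint models with dependence within segments. *Bayesian Analysis*, 2011. arXiv:1011.5038.

[15] Z. Yang, P. Fearnhead and D. Grose. Bagel: a fast Bayesian online changepoint detection algorithm for linear models via posterior merging. arXiv:2611.03230, 2026.
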